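\documentclass{article}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\setlist{topsep=2pt,itemsep=1pt,leftmargin=16pt}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\allowdisplaybreaks

\title{\LARGE\bf Constraints Are Not Free: A Superlinear Lower Bound for Coordinate-Wise Composite Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+\psi$ over $\R^d$, where $\psi$ is a known convex function and the smooth, strongly convex function $f$ is accessed through partial derivatives or finite differences along the coordinate axes. Suppose the coordinate-wise condition number of $f$ is bounded. If $\psi$ is zero or separable, then $O(d)$ queries halve the optimality gap, however large the ordinary condition number $\kappa$ is. For non-separable $\psi$, the guarantees of variance-reduced methods such as zeroth-order Katyusha grow with $\kappa$. We prove that a polynomial loss is unavoidable. Under linear equality constraints, and with coordinate-wise condition number $5$, every randomized algorithm needs $\Omega\big(d\min\{\kappa^{1/5},(d/\ln d)^{1/9}\}\big)$ queries to halve the gap. The algorithm may use exact arithmetic, unlimited computation and infeasible queries. The bound also holds for quadratic and generalized lasso penalties, and for block-separable objectives whose components can be evaluated individually. On the same constrained problems, $O(d)$ finite differences along feasible directions suffice.
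\end{abstract}

\section{Introduction}

Zeroth-order methods and coordinate methods both learn about the objective one number at a time. The former are used when the objective is a black box, and the latter when a partial derivative is much cheaper than a gradient. The two families overlap, since many derivative-free algorithms take their finite differences along the coordinate axes.

For unconstrained problems, using these numbers as they arrive can be much faster than assembling them into gradients. Let $f:\R^d\to\R$ be $\mu$-strongly convex and $L$-smooth, with curvature at most $\bar L$ along each axis, and write $\kappa=L/\mu$ and $\bar\kappa=\bar L/\mu$. Accelerated gradient descent uses $O(d\sqrt\kappa\ln(1/\epsilon))$ partial derivatives. Nesterov~\cite{nesterov2012} showed that accelerated coordinate descent uses only $O(d\sqrt{\bar\kappa}\ln(1/\epsilon))$, and $\bar\kappa$ can be as small as $\kappa/d$. Guarantees in terms of $\bar L$ were extended in~\cite{richtarik2014,fercoq2015,lin2015} to composite objectives $f+\psi$ with \emph{separable} $\psi$, such as box constraints and the $\ell_1$ norm.

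Without separability, plain coordinate descent can stall, and much work has gone into repairing it. Methods for linearly coupled variables were developed in~\cite{necoara2017}, and primal-dual coordinate methods in~\cite{alacaoglu2017,fercoq2019}. Hanzely, Mishchenko and Richt\'arik~\cite{hanzely2018} used variance reduction to handle an arbitrary proximable $\psi$. Hanzely, Kovalev and Richt\'arik~\cite{hanzely2020} accelerated this approach and obtained $O(d\sqrt\kappa\ln(1/\epsilon))$ partial derivatives in general. Zhang and Tang~\cite{zhang2024}, whose paper is our starting point, asked whether constrained zeroth-order optimization can be as fast as unconstrained optimization. Their ZO-L-Katyusha algorithm needs $O(d\sqrt\kappa\ln(1/\epsilon))$ function values, with either coordinate or spherical directions. They later treated finite sums~\cite{zhang2026aivr}. These variance-reduced bounds match the unconstrained ones in terms of $\kappa$. However, they lose the dependence on $\bar\kappa$, which is what makes coordinate methods faster than gradient methods.

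Existing lower bounds do not explain this loss. Bounds for exact function values have recently been proved for nonsmooth~\cite{kerger2026,zhang2026lower} and smooth~\cite{wu2026,dorn2026} objectives. In particular, \cite{dorn2026} shows that $\Omega(d\min\{d,\sqrt\kappa\})$ values are necessary. Its instances are already hard without constraints, so they cannot separate the two settings. To our knowledge, it has remained possible that some algorithm needs only $O(d\sqrt{\bar\kappa}\ln(1/\epsilon))$ partial derivatives for every convex $\psi$.

\subsection{Our Contributions}

We show that no such algorithm exists.
\begin{itemize}
\item For $\bar\kappa=5$ and linear equality constraints, we prove that halving the optimality gap requires
\[
\Omega\Big(d\min\big\{\kappa^{1/5},\,(d/\ln d)^{1/9}\big\}\Big)
\]
partial derivatives or coordinate differences. Any separable $\psi$ requires only $O(d)$. To our knowledge, this is the first superlinear lower bound for bounded $\bar\kappa$. It covers all randomized algorithms, with no span assumption and no restriction on the query points.

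\item The hard objective is a sum of functions of disjoint blocks of variables, and the bound survives if each query returns a value and an arbitrary directional derivative of one summand. Hence coupling $q$ black boxes by known linear constraints can multiply their total evaluation cost by $\Omega(q^{1/3})$.

\item The same constrained problems are solved by $O(d\ln(1/\epsilon))$ two-point estimates along feasible directions. Thus the choice of directions, which does not affect the order of the bound in~\cite{zhang2024}, changes the complexity by a power of $d$.
\end{itemize}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The singular values of a matrix are $\sigma_1\geq\sigma_2\geq\cdots$, and $\preceq$ is the positive semidefinite order. The standard basis vectors are $e_1,\dots,e_d$. The indicator $I_{\mathcal X}$ is zero on $\mathcal X$ and $+\infty$ elsewhere.

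\section{Problem Formulation}

The problem of interest is
\begin{equation}\label{eq:problem}
F^*\coloneqq\min_{x\in\R^d}F(x),\qquad F(x)\coloneqq f(x)+\psi(x),
\end{equation}
where $\psi$ is proper, closed and convex, and $f$ satisfies the following condition.

\begin{assumption}\label{assumption}
The function $f$ is twice continuously differentiable, and there is a symmetric matrix $M$ such that
\[
\mu I\preceq\nabla^2f(x)\preceq M\quad\text{for all }x\in\R^d,
\qquad \max_i M_{ii}\leq\bar L,\qquad \|M\|\leq L .
\]
\end{assumption}

We denote this class by $\mathcal F(\mu,\bar L,L)$. Its members are $L$-smooth and have coordinate-wise smoothness constants at most $\bar L$. A lower bound for it therefore also holds for the larger class defined by these two properties and strong convexity.

An algorithm knows $\mu$, $\bar L$, $L$ and the whole function $\psi$, but not $f$ or $M$. Computation is free, including proximal steps in any metric. We count queries of the following kinds.
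\begin{itemize}
\item A \emph{coordinate query} specifies $x\in\R^d$, an index $i$ and a number $\beta$. It returns $(f(x+\beta e_i)-f(x))/\beta$, interpreted as $\partial_if(x)$ when $\beta=0$.
\item Suppose $f(x)=\sum_jf_j(x_j)$ for a known partition of $x$ into blocks $x_j$. A \emph{component query} specifies an index $j$, a point $x_j$ and a direction $u$ in that block. It returns $f_j(x_j)$ and $\langle\nabla f_j(x_j),u\rangle$.
\end{itemize}
All answers are exact. The queries and the output $\hat x$ are arbitrary measurable functions of a random seed and the earlier answers. The methods of~\cite{hanzely2018,hanzely2020} with coordinate sampling, and ZO-L-Katyusha with its Option~I, use only coordinate queries. Two component queries simulate a coordinate query, so it suffices to prove a lower bound for component queries.

\subsection{Gaps in the Existing Lower Bound Techniques}\label{subsection:gaps}

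Lower bounds for gradient oracles usually hide a chain of random vectors in the objective. Each vector becomes visible only at points correlated with the previous one~\cite{woodworth2016,carmon2020}. For our purpose, every step along the chain must cost $\Omega(d)$ scalar queries. Three obstacles arise.

First, a small correlation is enough to expose the next vector. Reading a small fraction of the coordinates of a gradient produces such a correlation.

Second, exact answers contain more than coordinate information. If $f$ has a term $h(\langle w,x\rangle)$, then its $i$-th partial derivative $w_i\,h'(\langle w,x\rangle)$ reveals $\langle w,x\rangle$ for dense vectors $x$. An algorithm can use this to simulate derivatives along feasible directions, and these make the problem easy (Section~\ref{section:note}).

Third, when $\bar\kappa$ is bounded, the algorithm can cheaply minimize $f$ plus any separable function. The chain must remain hidden at all the infeasible points that can be found in this way.

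\section{Our Construction}\label{section:construction}

Let $K\geq1$ be the length of the chain. Put $C_1=18000$ and
\begin{equation}\label{eq:parameters}
\tau=60\sqrt K,\quad
\rho=\frac1{K\tau},\quad
\nu=\frac{256}{\rho^2},\quad
m=\Big\lceil\frac{128C_1}{\rho^2}\Big\rceil,\quad
D=\Big\lfloor\frac d{3m}\Big\rfloor,\quad
n=mD .
\end{equation}
We assume that $d\geq3$ and
\begin{equation}\label{eq:conditions}
D\geq\frac{96\,\nu\ln d}{\rho^2},\qquad L\geq4+36\,\nu K\tau^2 .
\end{equation}
Since $\rho^{-2}$, $\nu$ and $m$ are of order $K^3$, these conditions hold when $d/\ln d\geq CK^9$ and $L\geq CK^5$ for a large universal constant $C$. We have not tried to optimize constants.

\paragraph{The regularizer.}
Write $x=(z,y,x')$, where $z\in\R^n$, $y=(y_1,\dots,y_{2m})$ with $y_j\in\R^D$, and $x'\in\R^{d-3n}$ is padding. The blocks are $z$ (block $0$), the $y_j$ and $x'$. They will be coupled through a rotation that mixes blocks well. Call a subspace of $\R^n=(\R^D)^m$ a \emph{block subspace} if it is spanned by vectors each supported on one of the $m$ blocks.

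\begin{lemma}\label{lemma:rotation}
There is an orthogonal $n\times n$ matrix $U$ such that
\[
\sigma_{C_1D}(P''UP')\leq\tfrac12
\]
whenever $P'$ and $P''$ are orthogonal projectors onto block subspaces of dimension at most $n/2400$.
\end{lemma}

Fix such a $U$, and define the linear maps
\[
Az=(z,Uz)\in\R^{2n},\qquad Bx=y-Az .
\]
The regularizer may be any one of
\begin{equation}\label{eq:psi}
\psi(x)=I_{\{Bx=0\}}(x),\qquad
\psi(x)=\frac L2\|Bx\|^2,\qquad
\psi(x)=\|Bx\|_1 .
\end{equation}

\paragraph{The hidden vectors.}
Let $a_0$ and $a_t,b_t,\xi_t$ for $1\leq t\leq K$ be independent $\mathcal N(0,I_n/n)$ vectors. Define
\begin{equation}\label{eq:v}
v_t=\big(b_t-a_t-\sqrt\nu\,\xi_t,\ \sqrt\nu\,U\xi_t\big)\in\R^{2n},
\qquad\text{so that}\qquad A^Tv_t=b_t-a_t .
\end{equation}
Split $v_t$ into blocks $v_{t,1},\dots,v_{t,2m}\in\R^D$, and set
\[
w_{t,0}=a_{t-1}-b_t,\qquad w_{t,j}=\sqrt m\,v_{t,j}\quad(1\leq j\leq2m).
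\]

\paragraph{The objective.}
Let $h:\R\to\R$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $h''(s)=\rho^{-1}\max\{0,1-|s/\rho-1|\}$. Then
\begin{equation}\label{eq:h}
0\leq h'\leq1,\qquad 0\leq h''\leq1/\rho,\qquad h(s)\geq s-\rho .
\end{equation}
For vectors $w$ and $p$ of equal dimension, let
\[
H(w;p)=h\Big(\langle w,p\rangle-\rho\sqrt{1+\|p\|^2}\Big).
\]
The hard objective is $f(x)=f_0(z)+\sum_{j=1}^{2m}f_j(y_j)+\|x'\|^2$, where
\begin{equation}\label{eq:f}
\begin{aligned}
f_0(z)&=\|z\|^2-\tau\langle a_0,z\rangle+\tau\sum_{t=1}^KH(w_{t,0};z),\\
f_j(y_j)&=\|y_j\|^2+\frac\tau m\sum_{t=1}^KH(w_{t,j};\sqrt m\,y_j).
\end{aligned}
\end{equation}
We call the term containing $w_{t,j}$ the \emph{link} $(t,j)$. It is \emph{closed} at a point $p$ of block $j$ if $\langle w_{t,j},p\rangle\leq\rho\|p\|$. A closed link has zero value and zero gradient at $p$ and at every nonnegative multiple of $p$. In particular, $F(0)=0$.

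On the subspace $\{Bx=0\}$, the links form a chain $a_0\to b_1\to a_1\to\cdots\to b_K\to a_K$. The term $-\tau\langle a_0,z\rangle$ can be exploited only by moving along the whole chain. The other features address the obstacles of Section~\ref{subsection:gaps}.
\begin{itemize}
\item The large vector $\sqrt\nu\,\xi_t$ masks $a_t$. It cancels in $A^Tv_t$, but a small constant fraction of the coordinates of $v_t$ says almost nothing about $a_t$.
\item The vector $v_t$ is divided among $2m$ separate links. Exact answers then reveal only inner products within one block, and Lemma~\ref{lemma:rotation} limits the number of ways to cancel the mask by combining them.
\item An undivided link $(t+1,0)$ lies between consecutive divided levels. Opening it requires correlation with $a_t$ as a whole. The algorithm can therefore neither advance one block at a time nor advance by moving along the mask.
\end{itemize}

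The chain itself descends from Nesterov's tridiagonal quadratic~\cite{nesterov2018}. Flattening its links and drawing its directions at random is due to Woodworth and Srebro~\cite{woodworth2016}, and the threshold $\rho\asymp K^{-3/2}$ is the one familiar from lower bounds for parallel optimization~\cite{nemirovski1994,bubeck2019}. The mask is a Gaussian analogue of linear secret sharing~\cite{shamir1979}, and Lemma~\ref{lemma:rotation} is similar in spirit to subspace designs~\cite{guruswami2013}.

\section{Complexity Analysis}

We state the main theorem for a general chain length and then specialize it. The proof is in Section~\ref{subsection:outline}.

\begin{theorem}\label{theorem:main}
There is a universal constant $C$ with the following property. Let $K\geq1$ and $d\geq3$ be integers with $d/\ln d\geq CK^9$, and let $L\geq CK^5$. Take the partition into at most $CK^3$ blocks and the matrix $B$ of Section~\ref{section:construction}, and let $\psi$ be any function in~\eqref{eq:psi}. For every randomized algorithm making at most $dK/C$ component queries, there is a block-separable $f\in\mathcal F(1,5,L)$ such that
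\[
\Prob\Big(F(\hat x)-F^*>\tfrac12\big(F(0)-F^*\big)\Big)\geq0.9 .
\]
\end{theorem}

We say that an algorithm \emph{halves the gap} on a class if, for every $f$ in the class, $F(\hat x)-F^*\leq\frac12(F(0)-F^*)$ with probability at least $1/2$. Below, $c>0$ and $C'$ are universal constants. Each corollary follows by taking the largest $K$ that its parameters permit.

\begin{corollary}[Coordinate queries]\label{coro:kappa}
For all $d,\kappa\geq C'$, there is a linear subspace of $\R^d$ over which halving the gap on $\mathcal F(1,5,\kappa)$ requires at least
\[
c\,d\min\big\{\kappa^{1/5},\,(d/\ln d)^{1/9}\big\}
\]
coordinate queries.
\end{corollary}

\begin{corollary}[Coordinate-wise smoothness only]\label{coro:dimension}
For all $d\geq C'$, there is a linear subspace of $\R^d$ over which halving the gap for functions with $\bar\kappa\leq5$ requires at least $c\,d^{10/9}/(\ln d)^{1/9}$ coordinate queries.
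\end{corollary}

\begin{corollary}[Coupled black boxes]\label{coro:agents}
Let $C'\leq q\leq(d/\ln d)^{1/3}$. There are a partition into at most $q$ blocks and a linear subspace of $\R^d$ over which halving the gap for block-separable functions with $\bar\kappa\leq5$ requires at least $c\,d\,q^{1/3}$ component queries.
\end{corollary}

We add three comments.
\begin{enumerate}
\item If $\psi$ is replaced by any separable convex function, randomized coordinate descent halves the gap on $\mathcal F(1,5,L)$ with $O(d)$ queries, for every $L$~\cite{richtarik2014}. The additional cost is therefore caused entirely by the coupling. No bound of the form $d^{1+\alpha}\Phi(\bar\kappa,\epsilon)$ with $\alpha<1/9$, where $\epsilon$ is the relative accuracy, can hold for all convex $\psi$.

\item The second choice in~\eqref{eq:psi} is smooth and finite everywhere. This limits the separation of oracle complexities studied in~\cite{ivanova2022}: even a known quadratic, available at no cost, can increase the number of partial derivatives of $f$ that are needed.

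\item The upper bound of~\cite{hanzely2020,zhang2024} has $\kappa^{1/2}$ where Corollary~\ref{coro:kappa} has $\kappa^{1/5}$. We do not claim that the exponents $1/5$ and $1/9$ are sharp.
\end{enumerate}

\subsection{Proof Outline}\label{subsection:outline}

We state three further lemmas and derive Theorem~\ref{theorem:main} from them. All the lemmas are proved in the Appendix.

Let $D_0=n$ and $D_j=D$ for $1\leq j\leq2m$, and let $W_j$ be the $D_j\times K$ matrix with columns $w_{1,j},\dots,w_{K,j}$. For each fixed $j$, the entries of $W_j$ are independent centered Gaussians with a common variance. This variance is $2/n$, $(2+\nu)/D$ or $\nu/D$, and in every case it is at most $2\nu/D_j$. Hence, if $w$ is one of the vectors $w_{t,j}$ or $-b_t$, and $p$ is independent of $w$, then~\eqref{eq:conditions} gives
\begin{equation}\label{eq:tail}
\Prob\Big(\langle w,p\rangle>\frac\rho2\|p\|\Big)
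\leq\exp\Big(-\frac{\rho^2D}{16\nu}\Big)\leq d^{-6}.
\end{equation}

The first lemma places the objective in the required class.

\begin{lemma}\label{lemma:class}
Let $\mathcal E$ be the event that, for every $j$, $\|W_j\|^2\leq18\nu$ and all entries of $W_j$ have absolute value at most $\rho/2$. Then $\Prob(\mathcal E)\geq0.99$, and $f\in\mathcal F(1,5,L)$ on $\mathcal E$.
\end{lemma}

The second shows that a good solution must be correlated with the end of the chain.

\begin{lemma}\label{lemma:gap}
Let $\psi$ be any function in~\eqref{eq:psi}.
\begin{enumerate}
\item With probability at least $0.99$, we have $F^*\leq-18$.
\item On $\mathcal E$, every $x=(z,y,x')$ with $\langle a_K,z\rangle\leq\frac\rho2\|z\|$ satisfies $F(x)\geq-7$.
\end{enumerate}
\end{lemma}

The third is the main step. It shows that the mask withstands $\Omega(n)$ adaptive and exact measurements.

\begin{lemma}\label{lemma:information}
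Let $a,\xi\sim\mathcal N(0,I_n/n)$ be independent, and put $\zeta=(a+\sqrt\nu\,\xi,\,-\sqrt\nu\,U\xi)$. Suppose a deterministic procedure adaptively observes at most $n/2400$ inner products $\langle\omega,\zeta\rangle$, with each $\omega$ supported on one of the $2m$ blocks, and then selects $z\in\R^n$. Then
\[
\Prob\Big(\langle a,z\rangle>\frac\rho2\|z\|\Big)\leq2d^{-6}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Let $T=\lfloor n/4800\rfloor$. Since $n\geq d/6$, we have $T\geq d/C$ when $C$ is large enough. By adding dummy queries, we may assume that the algorithm makes exactly $KT$ queries. We divide them into $K$ consecutive phases of length $T$. Draw $f$ as in Section~\ref{section:construction}, independently of the seed.

Let $f^{(t)}$ be obtained from $f$ by deleting all links $(s,j)$ with $s>t$. In the \emph{auxiliary run}, the queries of phase $t$ are answered using $f^{(t)}$. Let $\mathcal G$ be the event that, in this run,
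\begin{itemize}
\item for each query of each phase $t$, all links $(s,j)$ with $s>t$ in the queried block are closed at the queried point, and
\item the output $\hat x=(\hat z,\hat y,\hat x')$ satisfies $\langle a_K,\hat z\rangle\leq\frac\rho2\|\hat z\|$.
\end{itemize}
On $\mathcal G$, every answer in the auxiliary run is also the correct answer for $f$. By induction over the queries, the actual run then coincides with the auxiliary run. It remains to bound $\Prob(\mathcal G)$, and for this we consider only the auxiliary run.

The function $f^{(t)}$ does not involve $a_s,b_s,\xi_s$ for $s>t$. A point queried in phase $t$ is therefore independent of these vectors. They determine $w_{s,j}$ for all $s>t$, with one exception when $t<K$:
\[
w_{t+1,0}=a_t-b_{t+1}.
\]
Thus~\eqref{eq:tail} applies to every other deleted link, and also to the part $-b_{t+1}$ of the exceptional one.

To control the part $a_t$, condition on the seed and on all hidden vectors except $a_t$ and $\xi_t$. This fixes the first $t-1$ phases. The function $f^{(t)}$ depends on $(a_t,\xi_t)$ only through
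\[
v_t=(b_t,0)-\zeta_t,\qquad \zeta_t=(a_t+\sqrt\nu\,\xi_t,\,-\sqrt\nu\,U\xi_t).
\]
Answers for block $0$ and for the padding do not depend on $v_t$. For $1\leq j\leq2m$, the answer to a query $(j,y_j,u)$ is determined by $\langle v_{t,j},y_j\rangle$ and $\langle v_{t,j},u\rangle$. So phase $t$ can be simulated from at most $2T\leq n/2400$ inner products of the type allowed in Lemma~\ref{lemma:information}. Each point $z$ queried in block $0$ during this phase therefore satisfies $\langle a_t,z\rangle\leq\frac\rho2\|z\|$, except with probability $2d^{-6}$. Together with $\langle-b_{t+1},z\rangle\leq\frac\rho2\|z\|$, this means that link $(t+1,0)$ is closed at $z$. For $t=K$, the same argument applies to the output $\hat z$.

Since $K,T\leq d$, a union bound gives
\[
1-\Prob(\mathcal G)\leq\big(KT(K+2)+2\big)d^{-6}\leq5d^{-3}\leq0.01 .
\]
By Lemmas~\ref{lemma:class} and~\ref{lemma:gap}, with probability at least $0.97$ we have simultaneously
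\[
f\in\mathcal F(1,5,L),\qquad F^*\leq-18,\qquad F(\hat x)\geq-7 .
\]
Then $F(\hat x)>F^*/2$. As $F(0)=0$, this is the inequality $F(\hat x)-F^*>\frac12(F(0)-F^*)$. By averaging, there is a fixed $f\in\mathcal F(1,5,L)$ for which it holds with probability at least $0.9$ over the seed.
\end{proof}

\section{A Note on Non-Coordinate Directions}\label{section:note}

Theorem~\ref{theorem:main} does not extend to algorithms that can evaluate the whole function $f$ at unit cost. Under linear constraints, such an algorithm can run the random search of Nesterov and Spokoiny~\cite{nesterov2017} inside the feasible subspace. The rate of this method is known to depend on the trace of the Hessian~\cite{yue2023,malladi2023}. We record the version needed for the comparison.

\begin{proposition}\label{prop:upper}
Let $f\in\mathcal F(\mu,\bar L,L)$, and let $\psi$ be the indicator of a subspace with orthogonal projector $P$. Starting from $x^0=0$, draw independent directions $u^k\sim\mathcal N(0,P)$ and set
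\[
x^{k+1}=x^k-\frac1{12d\bar L}\cdot\frac{f(x^k+\beta u^k)-f(x^k)}\beta\,u^k,
\]
where $\beta>0$. Then
\[
\E F(x^k)-F^*\leq\Big(1-\frac1{24d\bar\kappa}\Big)^k\big(F(0)-F^*\big)+2\beta^2d^2\bar L\bar\kappa .
\]
\end{proposition}

The numbers of scalar queries needed to halve the gap when $\bar\kappa=5$ are summarized below, with $\beta$ taken sufficiently small.
\begin{center}
\begin{tabular}{l|cc}
 & no constraints & linear constraints\\ \hline
arbitrary directions & $O(d)$ & $O(d)$\\
coordinate directions & $O(d)$ & $\Omega\big(d^{10/9}/(\ln d)^{1/9}\big)$
\end{tabular}
\end{center}
Neither the constraints nor the restriction to coordinate directions causes a loss alone. The loss arises only when both are present.

\section{Conclusion}

We proved that linear constraints make coordinate-wise convex optimization polynomially harder. No algorithm, with or without variance reduction, attains the rate of coordinate descent for every non-separable regularizer. Questions left open include: i) the sharp exponents in $\kappa$ and $d$, and the joint dependence on $\bar\kappa$ and $\ln(1/\epsilon)$; ii) whether a separation holds when $f$ is quadratic; iii) which structured constraints, such as sparse ones, preserve the unconstrained rate.

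\appendix
\section{Technical Proofs}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=28pt]
\item Any subset of the unit ball of an $N$-dimensional normed space contains a $\delta$-net of itself with at most $(1+2/\delta)^N$ points.
\item Let $U$ be Haar distributed on $\mathrm{SO}(n)$, and let $\Phi$ be $1$-Lipschitz in the Frobenius norm. Then $\Prob(\Phi(U)\geq\E\Phi(U)+s)\leq e^{-(n-2)s^2/24}$ for $s>0$ \cite[Theorem~5.17]{meckes2019}.
\item An $N\times K$ matrix $G$ with independent standard Gaussian entries satisfies $\Prob(\|G\|>\sqrt N+\sqrt K+s)\leq e^{-s^2/2}$ for $s>0$ \cite{davidson2001}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lemma:rotation}}

Put $r=C_1D\leq n$ and $k=\lfloor n/2400\rfloor$, and let $U$ be Haar distributed on $\mathrm{SO}(n)$. First fix projectors $P'$ and $P''$ of rank at most $k$. Take $1/4$-nets of the unit spheres of their ranges, each with at most $9^k$ points. Then $\|P''UP'\|$ is at most twice the maximum of $\langle u'',Uu'\rangle$ over pairs of net points. Each such inner product is distributed as a coordinate of a uniform unit vector, so its moment generating function is at most $e^{\lambda^2/(2n)}$. Therefore
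\[
\E\|P''UP'\|\leq2\sqrt{\frac{2\ln(9^{2k})}n}\leq6\sqrt{\frac kn}\leq\frac18 .
\]
The function
\[
\Phi(U)=\Big(\sum_{i=1}^r\sigma_i(P''UP')^2\Big)^{1/2}
\]
is $1$-Lipschitz in the Frobenius norm, and $\E\Phi(U)\leq\sqrt r/8$. By (F2),
\[
\Prob\Big(\sigma_r(P''UP')>\frac14\Big)
\leq\Prob\Big(\Phi(U)>\frac{\sqrt r}4\Big)
\leq e^{-nr/3072}\leq e^{-5.8\,nD}.
\]

A projector onto a block subspace is block diagonal, and the block-diagonal matrices form a space of dimension $mD^2=nD$. By (F1), the projectors in the lemma have a $1/8$-net in operator norm with at most $17^{nD}$ elements. Since $2\ln17<5.7$, some $U$ satisfies $\sigma_r(P''UP')\leq1/4$ for all pairs from this net. Replacing an arbitrary pair by nearby net points changes $P''UP'$ by at most $1/4$ in operator norm, and hence changes $\sigma_r$ by at most $1/4$. \qed

\subsection{Proof of Lemma~\ref{lemma:class}}

Apply (F3) with $s=\sqrt{D_j}$. Since $K\leq D_j$, we get $\|W_j\|^2\leq(2\nu/D_j)\cdot9D_j=18\nu$, except with probability $e^{-D/2}$. The entries are controlled by~\eqref{eq:tail} with $p=\pm e_i$. Hence
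\[
1-\Prob(\mathcal E)\leq(2m+1)e^{-D/2}+2Kd\cdot d^{-6}\leq0.01 .
\]

Let $R(p)=\sqrt{1+\|p\|^2}$, so that $\|\nabla R\|\leq1$ and $0\preceq\nabla^2R\preceq I$. With $\ell=\langle w,p\rangle-\rho R(p)$, we have
\[
\nabla_p^2H(w;p)=h''(\ell)\,(w-\rho\nabla R)(w-\rho\nabla R)^T-\rho\,h'(\ell)\,\nabla^2R .
\]
By~\eqref{eq:h},
\[
-\rho I\preceq\nabla_p^2H(w;p)\preceq\frac2\rho\,ww^T+2\rho I .
\]
The factors $1/m$ and $\sqrt m$ in~\eqref{eq:f} cancel in the Hessian. Summing over $t$ and using $K\tau\rho=1$, we obtain for $0\leq j\leq2m$
\[
I\preceq\nabla^2f_j\preceq M_j\coloneqq4I+\frac{2\tau}\rho\,W_jW_j^T .
\]
On $\mathcal E$, each diagonal entry of $M_j$ is at most $4+(2\tau/\rho)K\rho^2/4=4.5$. Moreover,
\[
\|M_j\|\leq4+\frac{36\nu\tau}\rho=4+36\nu K\tau^2\leq L .
\]
The block-diagonal matrix with blocks $M_j$, and $2I$ on the padding, satisfies Assumption~\ref{assumption}. \qed

\subsection{Proof of Lemma~\ref{lemma:gap}}

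For the first claim, let
\[
\bar z=a_0+\sum_{t=1}^K(a_t+b_t),\qquad \bar x=(\bar z,A\bar z,0).
\]
The vectors $a_{t-1}-b_t$, $b_t-a_t$ and $\xi_t$ are uncorrelated with $\bar z$, and all these vectors are jointly Gaussian. So each $w_{t,j}$ is independent of $\bar x$. By~\eqref{eq:tail}, every link is closed at the corresponding block of $\bar x$, except with probability $K(2m+1)d^{-6}$. When this happens, since $B\bar x=0$ and $\|\bar x\|^2=3\|\bar z\|^2$,
\[
F(s\bar x)=3s^2\|\bar z\|^2-s\tau\langle a_0,\bar z\rangle\qquad\text{for all }s\geq0 .
\]
The variable $\langle a_0,\bar z\rangle$ has mean $1$ and variance $(2K+2)/n$. The variable $\|\bar z\|^2$ has mean $2K+1$ and variance $2(2K+1)^2/n$. By Chebyshev's inequality, $\langle a_0,\bar z\rangle\geq1/2$ and $\|\bar z\|^2\leq4K$, except with probability $(16K+18)/n$. The exceptional probabilities add up to less than $0.01$. Minimizing over $s$ gives
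\[
F^*\leq-\frac{\tau^2\langle a_0,\bar z\rangle^2}{12\|\bar z\|^2}\leq-\frac{\tau^2}{192K}<-18 .
\]

For the second claim, \eqref{eq:h} and $\sqrt{1+\|p\|^2}\leq1+\frac12\|p\|^2$ give
\[
H(w;p)\geq\langle w,p\rangle-2\rho-\frac\rho2\|p\|^2 .
\]
We apply this to all links of level $t$. By~\eqref{eq:v}, $\langle v_t,y\rangle=\langle b_t-a_t,z\rangle+\langle v_t,Bx\rangle$, and so
\[
H(w_{t,0};z)+\frac1m\sum_{j=1}^{2m}H(w_{t,j};\sqrt m\,y_j)
\geq\langle a_{t-1}-a_t,z\rangle+\langle v_t,Bx\rangle-6\rho-\frac\rho2\big(\|z\|^2+\|y\|^2\big).
\]
Multiply by $\tau$ and sum over $t$. With $\bar v=\tau\sum_tv_t$, this yields
\begin{equation}\label{eq:telescoped}
F(x)\geq\Big(\frac12\|z\|^2-\tau\langle a_K,z\rangle\Big)+\Big(\psi(x)+\langle\bar v,Bx\rangle\Big)-6 .
\end{equation}
Since $\tau\rho\leq1$, the first bracket is at least $\frac12\|z\|^2-\frac12\|z\|\geq-\frac18$. On $\mathcal E$, writing $\mathbf 1\in\R^K$ for the all-ones vector,
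\[
\|\bar v\|^2=\frac{\tau^2}m\sum_{j=1}^{2m}\|W_j\mathbf 1\|^2\leq36\nu K\tau^2\leq L,
\qquad
\|\bar v\|_\infty\leq\frac{K\tau\rho}{2\sqrt m}\leq1 .
\]
Thus the second bracket in~\eqref{eq:telescoped} is at least $0$, $-\frac12$ and $0$, respectively, for the three choices in~\eqref{eq:psi}. In each case $F(x)\geq-7$. \qed

\subsection{Proof of Lemma~\ref{lemma:information}}

We bound the posterior mean of $a$, a strategy also used for exact function values in~\cite{zhang2026lower}. The concentration step is the method of mixtures, as in~\cite{abbasi2011}.

\emph{Step 1: the posterior.} The vector $g=\sqrt n\,(a,\xi)$ is standard Gaussian in $\R^{2n}$. For $\omega=(\omega',\omega'')\in\R^n\times\R^n$,
\[
\sqrt n\,\langle\omega,\zeta\rangle=\langle\Gamma\omega,g\rangle,
\qquad
\Gamma\omega\coloneqq\big(\omega',\ \sqrt\nu\,(\omega'-U^T\omega'')\big).
\]
By appending zero vectors, we may assume that exactly $k=\lfloor n/2400\rfloor$ measurements $\omega_1,\dots,\omega_k$ are made. Apply the Gram--Schmidt process to $\Gamma\omega_1,\dots,\Gamma\omega_k$ to obtain $s_1,\dots,s_k$, with $s_i=0$ if $\Gamma\omega_i$ lies in the span of its predecessors. Each $s_i$ is determined by the first $i-1$ observations, and observation $i$ is equivalent to $\gamma_i=\langle s_i,g\rangle$.

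By induction on $i$, given the first $i$ observations, $g$ equals $\sum_{l\leq i}\gamma_ls_l$ plus a standard Gaussian vector on the orthogonal complement of $s_1,\dots,s_i$. In particular, $\gamma_i$ has law $\mathcal N(0,\|s_i\|^2)$ given the past. Let $J:\R^{2n}\to\R^n$ extract the first $n$ coordinates, and set
\[
N=\sum_{i=1}^k\gamma_iJs_i,\qquad Q=\sum_{i=1}^k(Js_i)(Js_i)^T\preceq I .
\]
Given all the observations, $a$ is Gaussian with mean $N/\sqrt n$ and covariance $(I-Q)/n$.

\emph{Step 2: the trace of $Q$ is always small.} Each $\omega_i$ is supported on one block. Their span therefore has the form $\mathcal V'\times\mathcal V''$, where $\mathcal V'$ and $\mathcal V''$ are block subspaces of $\R^n$ of dimension at most $k$. Let $P''$ be the projector onto $\mathcal V''$. By Lemma~\ref{lemma:rotation}, there is a subspace $\mathcal V_0'\subseteq\mathcal V'$ of codimension at most $C_1D$ on which $\|P''U\omega'\|\leq\frac12\|\omega'\|$. For $\omega\in\mathcal V_0'\times\mathcal V''$,
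\[
\|\Gamma\omega\|^2\geq\nu\|U\omega'-\omega''\|^2\geq\nu\|(I-P'')U\omega'\|^2\geq\frac{3\nu}4\|\omega'\|^2=\frac{3\nu}4\|J\Gamma\omega\|^2 .
\]
Now $\tr Q$ is the sum of $\|Js\|^2$ over any orthonormal basis of $\Gamma(\mathcal V'\times\mathcal V'')$. Choose a basis that extends one of $\Gamma(\mathcal V_0'\times\mathcal V'')$. At most $C_1D$ vectors are added, and each contributes at most $1$. Using~\eqref{eq:parameters}, we get for every outcome
\begin{equation}\label{eq:trace}
\tr Q\leq C_1D+\frac{4k}{3\nu}\leq\frac{C_1n}m+\frac{2n}\nu\leq\frac{n\rho^2}{64}.
\end{equation}

\emph{Step 3: concentration.} For fixed $\lambda\in\R^n$, conditioning successively on the observations shows that
\[
\E\exp\Big(\langle\lambda,N\rangle-\frac12\lambda^TQ\lambda\Big)=1 .
\]
Integrating over $\lambda\sim\mathcal N(0,I)$ gives
\[
\E\Big[\det(I+Q)^{-1/2}\exp\Big(\frac12N^T(I+Q)^{-1}N\Big)\Big]=1 .
\]
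We have $(I+Q)^{-1}\succeq I/2$ and $\det(I+Q)\leq e^{\tr Q}$. Hence~\eqref{eq:trace} implies $\E e^{\|N\|^2/4}\leq e^{n\rho^2/128}$, and Markov's inequality gives
\[
\Prob\Big(\frac{\|N\|}{\sqrt n}>\frac\rho4\Big)\leq e^{n\rho^2/128-n\rho^2/64}=e^{-n\rho^2/128}.
\]
The vector $z$ is determined by the observations. Given them, $\langle a-N/\sqrt n,z\rangle$ is a centered Gaussian of variance at most $\|z\|^2/n$, so it exceeds $\frac\rho4\|z\|$ with probability at most $e^{-n\rho^2/32}$. Combining the two bounds,
\[
\Prob\Big(\langle a,z\rangle>\frac\rho2\|z\|\Big)\leq2e^{-n\rho^2/128}\leq2d^{-6},
\]
where the last step uses $n\geq D$, $\nu\geq8$ and~\eqref{eq:conditions}. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Put $S=d\bar L$, so that $\|M\|\leq\tr M\leq S$, and let $\eta=1/(12S)$. Fix a feasible point $x$ and write $g=\nabla f(x)$. The finite difference along $u$ equals $\langle g,u\rangle+\delta$, where $0\leq\delta\leq\frac\beta2u^TMu$. By Assumption~\ref{assumption} and Young's inequality, the next iterate $x^+$ satisfies
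\[
f(x^+)\leq f(x)-\frac\eta2\langle g,u\rangle^2+\frac\eta2\delta^2+\eta^2\big(\langle g,u\rangle^2+\delta^2\big)u^TMu .
\]
For $u\sim\mathcal N(0,P)$, we have $\E\langle g,u\rangle^2=\|Pg\|^2$ and
\[
\E\big[\langle g,u\rangle^2u^TMu\big]=\|Pg\|^2\tr(PMP)+2g^TPMPg\leq3S\|Pg\|^2 .
\]
Also, $u^TMu$ is a sum of squared standard Gaussians with nonnegative weights adding up to at most $S$. By Minkowski's inequality, its second and third moments are at most $3S^2$ and $15S^3$. Therefore
\[
\E f(x^+)\leq f(x)-\frac\eta4\|Pg\|^2+\frac{\beta^2S}{12}.
\]
Strong convexity on the subspace gives $\|Pg\|^2\geq2\mu(F(x)-F^*)$. As $x^+$ is feasible,
\[
\E F(x^+)-F^*\leq\Big(1-\frac1{24d\bar\kappa}\Big)\big(F(x)-F^*\big)+\frac{\beta^2S}{12}.
\]
Iterating this inequality proves the proposition. \qed

\end{document}
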